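# Non-convex optimal control governed by an elliptic equation: Morse index, optimality gap and classification of control landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control landscape orders stationary points by their Morse index, but computations show that the cost is not monotone in the index. We determine what the index does say about the cost for elliptic tracking problems in dimension $n\le3$ with a source term $g(u)$ and an $H^1$ regularization of weight $\lambda$. We consider stationary points with values in a fixed bounded interval on which the critical points of $g$ are nondegenerate, and we measure the optimality gap among controls with values in that interval. Let $\kappa=\lambda^{n/2}(1+\text{index})$. If the equation is linear in the state and every critical point of $g$ is a global extremum on the interval, then the gap lies between $c\kappa^{2+4/n}-C\lambda^{1/4}$ and $C/\log(2+1/\kappa)$. In this case stationary points become globally optimal as $\lambda\to0$ exactly when their index is $o(\lambda^{-n/2})$. In the worst case over a sufficiently large ball of targets, both the condition on $g$ and the logarithm are sharp. The largest gap of a local minimizer is at most a power of $\lambda$, of exact order $1/|\log\lambda|$, or of order one, and the graph of $g$ decides which. For semilinear equations the same classification holds for the defect in Pontryagin's principle. The restriction to an interval is automatic in the unconstrained examples of Du, Liu, Zhang and Zheng.

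**Keywords:** non-convex optimal control, control landscape, Morse index, Pontryagin principle, global optimality

**MSC Classification:** 49K20, 49M41, 35B25, 58E05

## 1 Introduction

### 1.1 Motivations

A solver that finds a stationary point of a non-convex control problem does not tell us how far that point is from the global optimum. Du, Liu, Zhang and Zheng [1] proposed to organize the stationary points into a *control landscape*. Using high-index saddle dynamics [2, 3], they start from a saddle point of high Morse index and search downward for points of lower index. Here the Morse index $\operatorname{ind}(u)$ is the largest dimension of a subspace on which the Hessian at $u$ is negative definite. We do not require the Hessian to be nondegenerate.

The downward search is useful for control to the extent that a low index indicates a low cost. The evidence in [1] is mixed. In one example an index-4 saddle point is cheaper than an index-3 saddle point, and the best minimizers found are only conjectured to be global. This raises the question studied here: *when, and how accurately, does the Morse index of a stationary point control its distance from the optimal cost?*

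Earlier work addresses different questions. The connections between stationary points are studied in [4]. A bound on the adjoint state that certifies global optimality is given in [5], and nonuniqueness for semilinear problems is proved in [6]. Pontryagin's principle holds for controls that are optimal under needle variations, and it is sufficient for linear state equations [7, 8]. Needle variations are not small in $H^1$, however, so these results do not apply to $H^1$ local minimizers, still less to saddle points. Sufficient conditions for the absence of traps in the control of ordinary differential equations appear in [9]. A relation between index and energy is known for Gaussian random fields [10]. We know of no estimate of the optimality gap by the Morse index for the model of [1].

The optimality condition of that model resembles the Allen–Cahn equation. Entire Allen–Cahn solutions of finite index have energy $O(R^{n-1})$ in balls of radius $R$ [11, 12], and we recall an earlier $o(R^n)$ bound of Villegas for stable entire solutions. Our equation is posed on a bounded domain, and its coefficient depends on the solution and may change sign. The analogue of the $O(R^{n-1})$ bound fails in this setting, as the construction in Section 5 shows.

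### 1.2 Non-convex optimal control model

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain that is convex or has a $C^{1,1}$ boundary $\Gamma$. For $0<\lambda\le1$ we consider

$$
\min_{u\in H_0^1(\Omega)}\ \hat J(u):=\frac12\|y-y_d\|^2+\frac\lambda2\|u\|_{H^1}^2 \tag{1.1}
$$

subject to

$$
\mathcal Ay+d(x,y)=g(u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.2}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. The operator $\mathcal Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+a_0y$ is symmetric, uniformly elliptic and coercive, with $a_{ij}\in C^1(\overline\Omega)$ and $a_0\in L^\infty(\Omega)$. This is the model of [1] with $g$ independent of $x$, as in all examples there.

We fix a bound $K$ for $\|y_d\|$ and an interval $I=[m_1,m_2]$ with $m_1<0<m_2$. Set

$$
\mathcal U=\{u\in H_0^1(\Omega):u(x)\in I\text{ a.e.}\},\qquad \operatorname{gap}(u)=\hat J(u)-\inf_{\mathcal U}\hat J .
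$$

We study points $u\in\mathcal U$ that are stationary for the unconstrained problem, that is, $\hat J'(u)=0$. In the examples of Section 6 every stationary point belongs to $\mathcal U$, and $\inf_{\mathcal U}\hat J$ is the global minimum.

With $p$ the adjoint state of $u$, the *normalized index* and the *Pontryagin defect* are

$$
\kappa=\kappa(u)=\lambda^{n/2}\bigl(1+\operatorname{ind}(u)\bigr),\qquad
\mathcal D(u)=\int_\Omega\Bigl(p\,g(u)-\min_{t\in I}p\,g(t)\Bigr)dx .
$$

### 1.3 Contributions of the work

Suppose that the critical points of $g$ in $I$ are interior and nondegenerate. We call such a point a *well* if $g''>0$ there, and a *peak* if $g''<0$. Let $g_{\min}$ and $g_{\max}$ be the extreme values of $g$ on $I$. Then $g$ has exactly one of the following types.

- **Type I.** Every critical value is $g_{\min}$ or $g_{\max}$, and there is at most one well and at most one peak.
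- **Type II.** Every critical value is $g_{\min}$ or $g_{\max}$, and there are at least two wells or at least two peaks.
- **Type III.** Some critical value lies strictly between $g_{\min}$ and $g_{\max}$.

Under the regularity assumptions of Section 2, we prove the following for stationary points in $\mathcal U$.

- **A two-sided law** (Theorem 4.2). If $g$ is of type I or II and $d$ is affine in $y$, then
$$
c\,\kappa^{2+4/n}-C\lambda^{1/4}\ \le\ \operatorname{gap}(u)\ \le\ \frac{C}{\log(2+1/\kappa)} .
$$
In particular, all local minimizers in $\mathcal U$ become globally optimal as $\lambda\to0$, whichever initial guess produced them. For general $d$ the lower bound remains true, and the upper bound holds for $\mathcal D(u)$.

- **A classification** (Theorem 5.3). Let $d$ be affine in $y$ and $K$ sufficiently large. The largest gap of a local minimizer, over all targets with $\|y_d\|\le K$, is $O(\lambda^{n/18})$ in type I, of exact order $1/|\log\lambda|$ in type II, and of order one in type III. For general $d$ the same holds for $\mathcal D$.

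- **Cost levels** (Theorem 4.3). For all three types and general $d$, suppose that the target lies strictly below, or strictly above, all states of the relaxed problem of Section 2. Then the costs of stationary points with $\kappa\to0$ accumulate only at finitely many explicit levels.

Section 2 collects estimates for the control problem. Section 3 proves the local energy estimate on which the upper bounds rest. Sections 4 and 5 contain the main theorems, Section 6 applies them to the examples of [1], and Section 7 discusses their limits.

## 2 Analysis of optimal control

Assumptions A and B are those of [1] and are in force throughout.

**Assumption A.** The function $d$ is Carathéodory and of class $C^3$ in $y$, with $d_y\ge0$. It is bounded on $\Omega\times[-E,E]$ for every $E>0$, and so are its first three $y$-derivatives.

**Assumption B.** We have $g\in C^3(\mathbb R)$. If $n=1$, then $g$ has polynomial growth. If $n=2,3$, then $g'$, $g''$ and $g'''$ are bounded.

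Let $Y=H^2(\Omega)\cap H_0^1(\Omega)$. Write $S(f)\in Y$ for the solution of (1.2) with right-hand side $f$. The *relaxed problem* is

$$
\Phi^*=\inf_{f\in\mathcal F}\Phi(f),\qquad \Phi(f)=\tfrac12\|S(f)-y_d\|^2,\qquad
\mathcal F=\{f\in L^\infty(\Omega):g_{\min}\le f\le g_{\max}\}.
$$

The next two assumptions are used only where stated.

**Assumption C.** We have $g'(m_1)g'(m_2)\ne0$, and $g''(t)\ne0$ whenever $t\in I$ and $g'(t)=0$.

**Assumption D.** The functional $\Phi$ is convex on $\mathcal F$.

Assumption D holds for every target if $d$ is affine in $y$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega,\mathcal A,d,g,I$ and $K$. We write $t^\pm=\max\{\pm t,0\}$ and $Q_r(x)=x+(-r,r)^n$, with $Q_r=Q_r(0)$. We often use the interior estimate [13, Section 3.4]

$$
|\nabla v(x)|\le C\Bigl(r^{-1}\|v\|_{L^\infty(B_r(x))}+r\|\Delta v\|_{L^\infty(B_r(x))}\Bigr). \tag{2.1}
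$$

### 2.1 State equation and Hessian

For $y=S(f)$, the adjoint state $p_f\in Y$ solves $(\mathcal A+d_y(x,y))p_f=y-y_d$. For a control $u$ we put $p=p_{g(u)}$. By [1, Theorem 4.1], $\hat J$ is of class $C^2$, and $u$ is stationary if and only if

$$
\lambda(\Delta u-u)=p\,g'(u). \tag{2.2}
$$

The Hessian is

$$
\hat J''(u)[v,v]=\mathcal H(v)+\int_\Omega\bigl(1-p\,d_{yy}(x,y)\bigr)\delta y_v^2,\qquad
\mathcal H(v):=\lambda\|v\|_{H^1}^2+\int_\Omega p\,g''(u)v^2, \tag{2.3}
$$

where $\delta y_v\in Y$ solves $(\mathcal A+d_y(x,y))\delta y_v=g'(u)v$. It is a compact perturbation of $\lambda\|v\|_{H^1}^2$, so the index is finite.

**Lemma 2.1.** *Let $f,\tilde f\in\mathcal F$ and $u\in\mathcal U$.*

*(a) $\|S(f)\|_{H^2}+\|p_f\|_{H^2}+\|p_f\|_{C^{0,1/2}(\overline\Omega)}\le C$.*

*(b) $\|S(\tilde f)-S(f)\|\le C\|\tilde f-f\|_{Y^*}\le C\|\tilde f-f\|_{L^1}$, and*
$$
|\Phi(\tilde f)-\Phi(f)-(p_f,\tilde f-f)|\le C\|\tilde f-f\|_{L^1}^2 .
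$$

*(c) Every $L^2$-orthonormal family $\{v_i\}$ satisfies $\sum_i\|\delta y_{v_i}\|^2\le C$.*

*Proof.* For $0\le b(x)\le C$, the inverse of $\mathcal A+b$ is uniformly bounded from $L^2$ to $Y$ [13, 14]. Moreover, $Y\hookrightarrow C^{0,1/2}(\overline\Omega)$. Monotonicity of $d$ gives $|S(f)|\le\mathcal A^{-1}|f-d(\cdot,0)|\le C$, and (a) follows.

Let $y=S(f)$ and $z=S(\tilde f)-y$. Then $(\mathcal A+b)z=\tilde f-f$ with $0\le b\le C$. Testing with $(\mathcal A+b)^{-1}z$ gives the first estimate in (b). Taylor's formula also gives $(\mathcal A+d_y(x,y))z+\frac12\tilde d z^2=\tilde f-f$ with $|\tilde d|\le C$. Testing this with $p_f$ yields

$$
\Phi(\tilde f)-\Phi(f)-(p_f,\tilde f-f)=\frac12\int_\Omega(1-p_f\tilde d)z^2,
$$

which proves the second estimate.

For each $x$, the functional $v\mapsto\delta y_v(x)$ has norm at most $C$ on $L^2$. Bessel's inequality gives $\sum_i\delta y_{v_i}(x)^2\le C$, and integration gives (c). ∎

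### 2.2 Optimality gap and Pontryagin defect

The next lemma is a quantitative form of the classical relaxation argument.

**Lemma 2.2.** *We have $\Phi^*\le\inf_{\mathcal U}\hat J\le\Phi^*+C\lambda^{1/4}$. This remains true if $0$ is an endpoint of $I$.*

*Proof.* The first inequality is clear. For the second we may assume that $h=\lambda^{1/4}$ is small. Fix $f\in\mathcal F$ and consider the cubes $Q\subset\Omega$ of a grid of side $h$. Choose $t_Q\in I$ such that $g(t_Q)$ is the mean of $f$ on $Q$. Let $\zeta_Q\in H_0^1(Q)$ satisfy $0\le\zeta_Q\le1$ and $|\nabla\zeta_Q|\le Ch^{-2}$, and equal one except within distance $h^2$ of $\partial Q$. Then $v=\sum t_Q\zeta_Q$ belongs to $\mathcal U$, and $\|v\|_{H^1}^2\le Ch^{-3}$.

Let $\bar f$ be obtained by averaging $f$ on each of these cubes. Poincaré's inequality gives $\|\bar f-f\|_{Y^*}\le Ch$. The function $g(v)-\bar f$ is bounded and vanishes outside a set of measure $Ch$. Lemma 2.1(b) therefore gives $\hat J(v)\le\Phi(f)+Ch+C\lambda h^{-3}$. ∎

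**Lemma 2.3.** *For $u\in\mathcal U$, $f\in\mathcal F$ and $0\le s\le1$,*

$$
\operatorname{gap}(u)\ge\frac\lambda2\|u\|_{H^1}^2+s\,(p,g(u)-f)-Cs^2\|g(u)-f\|_{L^1}^2-C\lambda^{1/4}. \tag{2.4}
$$

*Consequently,*

$$
\lambda\|u\|_{H^1}^2+\mathcal D(u)^2\le C\bigl(\operatorname{gap}(u)+\lambda^{1/4}\bigr). \tag{2.5}
$$

*Under Assumption D we also have $\operatorname{gap}(u)\le\mathcal D(u)+\frac\lambda2\|u\|_{H^1}^2$.*

*Proof.* Lemma 2.2 gives $\inf_{\mathcal U}\hat J\le\Phi(g(u)+s(f-g(u)))+C\lambda^{1/4}$. Expanding by Lemma 2.1(b) proves (2.4). Next, $\mathcal D(u)=\max_{f\in\mathcal F}(p,g(u)-f)\le C$. Taking a maximizing $f$ and $s=c\mathcal D(u)$ with $c$ small proves (2.5). If $\Phi$ is convex, then $\Phi(f)\ge\Phi(g(u))-\mathcal D(u)$ for all $f\in\mathcal F$, which gives the last assertion. ∎

## 3 Energy of almost stable solutions

The following estimate holds in every dimension. We divide $\nabla w$ by a positive solution of a linearized equation, an idea of [15, 16]. There it is used to show that the quotient is constant on all of $\mathbb R^n$. Here it shows that $w$ is almost monotone on most cubes of logarithmic size.

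**Theorem 3.1.** *Let $W\in C^3(I)$ and $R\ge1$. Let $w\in H^1(Q_R)$ take values in $I$, and suppose that*

$$
|\Delta w-W'(w)|\le R^{-2}\quad\text{in }Q_R, \tag{3.1}
$$

$$
\int\bigl(|\nabla\phi|^2+W''(w)\phi^2\bigr)\ge-2R^{-2}\int\phi^2\quad\text{for all }\phi\in H_0^1(Q_R). \tag{3.2}
$$

*Then, with $C=C(n,W,I)$,*

$$
R^{-n}\int_{Q_{R/16}}\Bigl(|\nabla w|^2+W'(w)^2+\bigl(W''(w)^-\bigr)^3\Bigr)\le\frac{C}{\log(2+R)}. \tag{3.3}
$$

*If $W$ satisfies Assumption C and has at most one well, the right-hand side can be replaced by $CR^{-2}$.*

*Proof.* By (2.1), $|\nabla w|\le C$ on $Q_{3R/4}$, so we may assume that $R$ is large. Put $r=\Delta w-W'(w)$. All cutoff functions $\zeta$ below satisfy $0\le\zeta\le1$ and $|\nabla\zeta|\le C/R$.

**Part I: Almost monotonicity.** Let $\psi>0$ be the first Dirichlet eigenfunction of $-\Delta+W''(w)$ on $Q_R$. Its eigenvalue $\mu$ satisfies $-2R^{-2}\le\mu\le C$. Thus $|\Delta\psi|\le C\psi$, and Harnack's inequality together with (2.1) gives

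$$
|\nabla\log\psi|\le C\quad\text{in }Q_{3R/4}. \tag{3.4}
$$

The function $v=\partial_iw$ satisfies $-\Delta v+W''(w)v=-\partial_ir$ weakly. Let $\zeta$ be supported in $Q_{3R/4}$ and equal to one on $Q_{R/2}$. Testing the equation of $\psi$ with $(v\zeta)^2/\psi$ and that of $v$ with $v\zeta^2$, we obtain

$$
\begin{aligned}
\int\psi^2\Bigl|\nabla\frac{v\zeta}{\psi}\Bigr|^2
&=\int\Bigl(|\nabla(v\zeta)|^2+(W''(w)-\mu)v^2\zeta^2\Bigr)\\
&=\int\Bigl(v^2|\nabla\zeta|^2+r\,\partial_i(v\zeta^2)-\mu v^2\zeta^2\Bigr).
\end{aligned}
$$

We sum over $i$. Since $\sum_i\partial_i(\zeta^2\partial_iw)=\zeta^2\Delta w+2\zeta\nabla\zeta\cdot\nabla w$ is bounded, it follows that

$$
\int_{Q_{R/2}}\Theta\le CR^{n-2},\qquad \Theta:=\psi^2\Bigl|\nabla\frac{\nabla w}{\psi}\Bigr|^2. \tag{3.5}
$$

Consider a cube $P=Q_L(z)\subset Q_{R/2}$ with $L\ge1$. By (3.4), $\sup_P\psi\le e^{CL}\inf_P\psi$. If $\xi$ is the mean of $\nabla w/\psi$ on $P$, Poincaré's inequality gives $\int_P|\nabla w-\psi\xi|^2\le e^{CL}\int_P\Theta$.

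Choose a unit vector $\nu_P$ with $\xi=|\xi|\nu_P$. The map $X\mapsto|X|-\nu_P\cdot X$ is 2-Lipschitz and vanishes at $X=\psi\xi$. Hence, for some $C_1=C_1(n,W,I)$,

$$
\int_P\bigl(|\nabla w|-\nu_P\cdot\nabla w\bigr)^2\le e^{C_1L}\int_P\Theta. \tag{3.6}
$$

**Part II: The logarithmic bound.** Since $w$ is bounded, the divergence theorem gives $\int_P\nu_P\cdot\nabla w\le C|P|/L$. Tile $Q_{R/2}$ by equal cubes $P$ with $\frac12\log R\le C_1L\le\log R$. By (3.5), (3.6) and the Cauchy–Schwarz inequality,

$$
\int_{Q_{R/2}}|\nabla w|\le\frac{CR^n}{L}+CR^{n/2}\bigl(R\cdot R^{n-2}\bigr)^{1/2}\le\frac{CR^n}{\log R}.
$$

The same bound holds for $|\nabla w|^2$, because $\nabla w$ is bounded.

**Part III: At most one well.** If $W$ has a well $a$, let $N$ be an open neighbourhood of $a$ on which $W'(t)(t-a)\ge0$. If it has none, put $N=\emptyset$ and $a=0$. We claim that there is $L_0=L_0(n,W,I)\ge1$ such that

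$$
Q_{L_0}(z)\subset Q_{R/2}\quad\text{and}\quad e^{C_1L_0}\int_{Q_{L_0}(z)}\Theta\le\frac1{L_0}\qquad\Longrightarrow\qquad w(z)\in N .
$$

Otherwise there are counterexamples $(R_j,w_j,z_j)$ with $L_0=j\to\infty$. A subsequence of $w_j(z_j+\cdot)$ converges in $C^1_{\rm loc}$ to a stable entire solution $w_\infty$ of $\Delta w=W'(w)$, with $w_\infty(0)\notin N$. By (3.6), $|\nabla w_\infty|=\nu\cdot\nabla w_\infty$ for some unit vector $\nu$. Thus $w_\infty(z)=U(\nu\cdot z)$ with $U$ nondecreasing.

Translating to infinity shows that the constants $U(\pm\infty)$ are stable solutions. Hence $W'=0$ and $W''\ge0$ at both values, so both are wells. This forces $U\equiv a\in N$, a contradiction, and the claim follows.

The claim, Fubini's theorem and (3.5) give $|\{z\in Q_{R/4}:w(z)\notin N\}|\le CR^{n-2}$. Let $\zeta$ be supported in $Q_{R/4}$ and equal to one on $Q_{R/8}$. Testing the equation with $(w-a)\zeta^2$ gives

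$$
\frac12\int|\nabla w|^2\zeta^2\le-\int\bigl(W'(w)+r\bigr)(w-a)\zeta^2+C\int|\nabla\zeta|^2\le CR^{n-2}.
$$

**Part IV: The remaining terms.** Let $\zeta$ be supported in $Q_{R/8}$ and equal to one on $Q_{R/16}$. Test the equation with $W'(w)\zeta^2$, and take $\phi=W''(w)^-\zeta$ in (3.2). Since $W'$ and $(W'')^-$ are Lipschitz on $I$, we obtain

$$
\int\Bigl(W'(w)^2+\bigl(W''(w)^-\bigr)^3\Bigr)\zeta^2\le C\int_{Q_{R/8}}|\nabla w|^2+CR^{n-2}.
$$

Parts II and III now give the two assertions. ∎

## 4 Morse index and cost in the control landscape

### 4.1 Pointwise optimality conditions

Set

$$
\Psi(s,t)=|s|\,g'(t)^2+\bigl(s\,g''(t)\bigr)^-g''(t)^2 .
$$

Then $\Psi(p(x),u(x))$ vanishes exactly when $u(x)$ satisfies the first- and second-order necessary conditions for minimizing $t\mapsto p(x)g(t)$.

**Theorem 4.1.** *Under Assumptions A and B, every stationary point $u\in\mathcal U$ satisfies*

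$$
\lambda\|u\|_{H^1}^2+\int_\Omega\Psi(p,u)\le\frac{C}{\log(2+1/\kappa)}. \tag{4.1}
$$

*If Assumption C holds and $g$ is of type I, the right-hand side can be replaced by $C\kappa^{1/9}$.*

*Proof.* Testing (2.2) with $u$ shows that the left-hand side is bounded. We may therefore assume that $\kappa$ is small. Put

$$
k=\operatorname{ind}(u),\qquad\varepsilon=\sqrt\lambda,\qquad R=\kappa^{-1/18},\qquad\rho=R\varepsilon .
$$

Then $\varepsilon\le\kappa^{1/3}=R^{-6}$ and $\rho\le R^{-5}$. Since $\lambda\|u\|^2\le CR^{-12}$, it suffices to estimate the integral of $e=\lambda|\nabla u|^2+\Psi(p,u)$.

Consider the cubes $Q=Q_\rho(x_j)\subset\Omega$ with $x_j\in\frac\rho8\mathbb Z^n$. Their *cores* $Q_{\rho/16}(x_j)$ are disjoint and cover $\Omega$ up to a set of measure $C\rho$. By Lemma 2.1(a), for large $R$,

$$
\max_I(|g'|+|g''|)\operatorname*{osc}_Qp+\lambda\Bigl(1+\max_{t\in I}|t|\Bigr)\le CR^{-5/2}\le R^{-2}. \tag{4.2}
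$$

Call $Q$ *bad* if $\mathcal H(v)<-R^{-2}\|v\|^2$ for some $v\in H_0^1(Q)$, and *good* otherwise.

**Part I: Bad cubes and the boundary.** The cubes fall into $16^n$ families of pairwise disjoint cubes. If one family contains $N$ bad cubes, the corresponding functions span an $N$-dimensional space. By (2.3), its nonzero elements satisfy

$$
\hat J''(u)[v,v]<-R^{-2}\|v\|^2+C\|\delta y_v\|^2 .
$$

By Lemma 2.1(c), the form $C\|\delta y_v\|^2$ has bounded trace on this space. At most $CR^2$ of its eigenvalues exceed $R^{-2}$, and the Hessian is negative definite on the span of the other eigenvectors. Hence $N\le k+CR^2$.

The bad cores thus have total measure at most $C\rho^n(k+R^2)\le CR^{n+2}\kappa\le CR^{-13}$. So the complement $E$ of the good cores in $\Omega$ satisfies $|E|\le CR^{-5}$.

By (2.1) and (2.2),

$$
\lambda|\nabla u(x)|^2\le C\quad\text{if }\operatorname{dist}(x,\Gamma)\ge\varepsilon. \tag{4.3}
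$$

Testing (2.2) with $u\zeta^2$, where $\zeta=\min\{1,(2-\operatorname{dist}(\cdot,\Gamma)/\varepsilon)^+\}$, shows that the integral of $\lambda|\nabla u|^2$ over the remaining strip is at most $C\varepsilon$. Since $\Psi(p,u)$ is bounded, $\int_Ee\le CR^{-5}$.

**Part II: Good cubes.** Fix a good cube $Q_\rho(x_j)$ and put $\bar p=p(x_j)$.

Suppose first that $|\bar p|<R^{-2}$. Then $|p|+\lambda|\Delta u|\le CR^{-2}$ on the cube. Applying (2.1) with radius $\rho/2$ gives $e\le CR^{-2}$ on the core.

Suppose next that $|\bar p|\ge R^{-2}$, and define

$$
w(z)=u\bigl(x_j+\varepsilon z/\sqrt{|\bar p|}\bigr),\qquad W=\operatorname{sgn}(\bar p)\,g,\qquad R'=R\sqrt{|\bar p|}\ge1 .
$$

By (2.2), (4.2) and the definition of a good cube, $w$ satisfies (3.1) and (3.2) with $R'$ in place of $R$. Since $\Psi$ is Lipschitz in its first argument,

$$
e\le|\bar p|\Bigl(|\nabla w|^2+W'(w)^2+\bigl(W''(w)^-\bigr)^3\Bigr)+CR^{-2}.
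$$

Theorem 3.1 bounds the mean of $e$ on the core by

$$
\frac{C|\bar p|}{\log(2+R\sqrt{|\bar p|})}+CR^{-2}\le\frac{C}{\log R},
$$

as one sees by distinguishing $|\bar p|\le1/R$ from $|\bar p|>1/R$. In type I both $g$ and $-g$ have at most one well, and the bound improves to $C|\bar p|(R')^{-2}+CR^{-2}\le CR^{-2}$.

Summing over the good cores and recalling $R=\kappa^{-1/18}$ completes the proof. ∎

### 4.2 The two-sided law

**Theorem 4.2.** *Suppose that Assumptions A–C hold, and let $u\in\mathcal U$ be a stationary point.*

*(a) For $g$ of any type, $\operatorname{gap}(u)\ge c\,\kappa^{2+4/n}-C\lambda^{1/4}$.*

*(b) If $g$ is of type I or II, then $\mathcal D(u)\le C/\log(2+1/\kappa)$. In type I, $\mathcal D(u)\le C\kappa^{1/9}$.*

*(c) Under Assumption D, the bounds in (b) also hold for $\operatorname{gap}(u)$. For $g$ of type I or II, a sequence of stationary points in $\mathcal U$ with $\lambda\to0$ then satisfies*
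$$
\operatorname{gap}(u)\to0\quad\Longleftrightarrow\quad\lambda^{n/2}\operatorname{ind}(u)\to0 .
$$

*Proof.* **Part I: Upper bounds.** The function $g'^2+((g'')^-)^3$ vanishes on $I$ only at the wells. In types I and II, near a well $a$ we have $g(t)-g_{\min}\le C(t-a)^2\le Cg'(t)^2$. By compactness,

$$
g-g_{\min}\le C\bigl(g'^2+((g'')^-)^3\bigr)\quad\text{on }I .
$$

The same argument applies to $-g$. Hence $\mathcal D(u)\le C\int_\Omega\Psi(p,u)$. Theorem 4.1 gives (b), and with Lemma 2.3 it gives the bounds in (c).

**Part II: Lower bound.** Put $V=(p\,g''(u))^-$. The function $g'^2+g-g_{\min}$ can vanish only at wells, near which $(g'')^-=0$. Thus $(g'')^-\le C(g'^2+g-g_{\min})$ on $I$, and likewise for $-g$. It follows that

$$
\int_\Omega V\le C\|p\,g'(u)\|+C\mathcal D(u).
$$

Testing (2.2) with $p\,g'(u)\in H_0^1(\Omega)$ gives $\|p\,g'(u)\|^2\le C\lambda(1+\|u\|_{H^1}^2)$. By (2.5),

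$$
\Bigl(\int_\Omega V\Bigr)^2\le C\bigl(\operatorname{gap}(u)+\lambda^{1/4}\bigr). \tag{4.4}
$$

Let $v_1,\dots,v_k$ be an $L^2$-orthonormal basis of a negative subspace of dimension $k=\operatorname{ind}(u)$, and put $\varrho=\sum v_i^2$. The Lieb–Thirring inequality [17] states that $\sum\|\nabla v_i\|^2\ge c_n\int\varrho^{1+2/n}$ for every finite $L^2$-orthonormal family in $H^1(\mathbb R^n)$. Summing $\hat J''(u)[v_i,v_i]<0$ and using Lemma 2.1(c), we find

$$
c_n\lambda\int_\Omega\varrho^{1+2/n}\le\int_\Omega V\varrho+C .
$$

Since $V$ is bounded, Young's inequality gives $\lambda\int\varrho^{1+2/n}\le C\lambda^{-n/2}\int V+C$. Hölder's inequality gives $k^{1+2/n}\le C\int\varrho^{1+2/n}$. Therefore

$$
\kappa^{1+2/n}\le C\int_\Omega V+C\lambda^{n/2}.
$$

Squaring and using (4.4) proves (a). The equivalence in (c) follows from the two bounds. ∎

### 4.3 Cost levels of low-index stationary points

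The next result also covers type III, where a low index need not imply a small gap. We identify numbers with constant functions.

**Theorem 4.3.** *Suppose that Assumptions A–C hold, and fix $y_d$. Let $u_j\in\mathcal U$ be stationary for $\lambda=\lambda_j$, with $\kappa(u_j)\to0$. Along a subsequence, $g(u_j)$ converges weakly in $L^2$ to some $f\in\mathcal F$, and $\hat J(u_j)\to\Phi(f)$. On each connected component of $\{p_f>0\}$ the convergence is strong and $f\equiv g(t)$ for some well $t$. The same holds on $\{p_f<0\}$ with peaks in place of wells.*

*In particular, if $y_d<S(g_{\min})$ a.e., every accumulation point of $\hat J(u_j)$ lies in the finite set $\{\Phi(g(t)):t\text{ is a well}\}$. If $y_d>S(g_{\max})$ a.e., the same holds with peaks.*

*Proof.* Extract a weakly convergent subsequence. Since $L^2\hookrightarrow Y^*$ is compact, Lemma 2.1 shows that the states converge uniformly to $S(f)$. The adjoint states $p_j$ then converge uniformly to $p_f$. Theorem 4.1 gives $\lambda_j\|u_j\|_{H^1}^2\to0$, so $\hat J(u_j)\to\Phi(f)$.

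Let $B$ be a ball compactly contained in $\{p_f>0\}$. Multiplying (2.2) by $\nabla u_j$ gives the standard stress tensor identity

$$
p_j\nabla\bigl(g(u_j)\bigr)=\operatorname{div}T_j,\qquad
T_j=\lambda_j\Bigl(\nabla u_j\otimes\nabla u_j-\tfrac12\bigl(|\nabla u_j|^2+u_j^2\bigr)\mathrm{Id}\Bigr).
$$

By (4.3) and (4.1), $T_j$ is bounded on $B$ and tends to zero in $L^1(B)$, hence in $L^2(B)$. For large $j$, the functions $p_j$ are uniformly positive on $B$, and $\nabla p_j$ is bounded in $L^4$. Thus, for $\xi\in H_0^1(B)^n$,

$$
\Bigl|\int_B\nabla\bigl(g(u_j)\bigr)\cdot\xi\Bigr|=\Bigl|\int_BT_j:\nabla(\xi/p_j)\Bigr|\le C_B\|T_j\|_{L^2(B)}\|\xi\|_{H^1(B)} .
$$

Nečas' inequality [18] states that $\|v-\bar v\|_{L^2(B)}\le C_B\|\nabla v\|_{H^{-1}(B)}$, where $\bar v$ is the mean of $v$. Hence $f$ is constant on $B$, and $g(u_j)\to f$ in $L^2(B)$. By (4.1), the distance from $u_j$ to the set of wells tends to zero in measure on $B$. The constant is therefore the value of $g$ at a well.

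Connectedness and the uniform bound on $g(u_j)$ extend the conclusion to each component. The set $\{p_f<0\}$ is treated in the same way.

Finally, if $y_d<S(g_{\min})$, the comparison principle gives $S(f)>y_d$, and the strong maximum principle gives $p_f>0$ throughout $\Omega$. The other case is symmetric. ∎

## 5 Classification of control landscapes

### 5.1 Construction of non-optimal local minimizers

We use the variational form of the method of sub- and supersolutions; compare [19, Section I.2].

**Lemma 5.1.** *Let $p\in L^\infty(\Omega)$ and $\mathcal N(v)=\lambda(\Delta v-v)-p\,g'(v)$. Let $\underline u\le\overline u$ belong to $H^1(\Omega)\cap C^2(\Omega)$ and take values in $I$. Suppose that $\underline u\le0\le\overline u$ on $\Gamma$ and $\mathcal N(\overline u)\le0\le\mathcal N(\underline u)$ in $\Omega$. Put $\mathcal K=\{v\in H_0^1(\Omega):\underline u\le v\le\overline u\}$. If $u\in\mathcal K$ satisfies*

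$$
\lambda(u,v-u)_{H^1}+(p\,g'(u),v-u)\ge0\quad\text{for all }v\in\mathcal K,
$$

*then $\mathcal N(u)=0$. Moreover, each of $u-\underline u$ and $\overline u-u$ is either identically zero or positive in $\Omega$.*

*Proof.* Choose $\mu>0$ such that $t\mapsto\mu t-p(x)g'(t)$ is nondecreasing on $I$. Let $v\in H_0^1(\Omega)$ solve $\lambda(v-\Delta v)+\mu v=\mu u-p\,g'(u)$. The maximum principle gives $v\in\mathcal K$. For this $v$ the variational inequality reads $-\lambda\|v-u\|_{H^1}^2-\mu\|v-u\|^2\ge0$, so $v=u$. Both differences are nonnegative supersolutions of $\lambda(1-\Delta)+\mu$, and the strong maximum principle applies. ∎

Transition layers can be trapped near minima of a weight [20]. We use a weight that oscillates on the scale $\sqrt\lambda\,|\log\lambda|$ while remaining bounded in $C^2$, and realize it as an adjoint state. The barriers are shifted fronts in the manner of Fife and McLeod [21].

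**Theorem 5.2.** *Suppose that Assumptions A–C hold, that $K>\sup_{f\in\mathcal F}\|S(f)\|$, and that $g$ is of type II or III. For every sufficiently small $\lambda$ there are a target $y_d$, depending on $\lambda$, with $\|y_d\|\le K$, and a strict local minimizer $u\in\mathcal U$ of $\hat J$ with positive definite Hessian, such that*

$$
\min\{\operatorname{gap}(u),\mathcal D(u)\}\ge
\begin{cases}c/|\log\lambda|&\text{in type II},\\ c&\text{in type III}.\end{cases}
$$

*Proof.* We treat the case in which the critical points responsible for the type are wells. For peaks, apply the construction to $-g$ and reverse the sign of $p$.

In type II let $a<b$ be consecutive wells, so that $g>g_{\min}$ on $(a,b)$. In type III let $a=b$ be a well with $g(a)>g_{\min}$. Fix $\eta>0$ such that the $2\eta$-neighbourhoods of $a$ and $b$ lie in $I$ and $g''\ge c$ on them. Set

$$
\lambda=\tau\varepsilon^2,\qquad L=\Lambda|\log\varepsilon|,\qquad\ell=\varepsilon L,\qquad\beta=\varepsilon^2\sqrt L .
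$$

The constants $\Lambda$ and $\tau$ are chosen below, independently of $\varepsilon$, and $\varepsilon$ is sufficiently small.

**Part I: The weight.** After a translation, $B=B_{3r_0}(0)$ has closure in $\Omega$. Let $h\in H_0^1(\Omega)\cap C(\overline\Omega)$ equal one on $B$ and solve $\Delta h=h$ in $\Omega\setminus\overline B$. Choose $0<\sigma<1/3$ with $3\sigma\max\{|a|,|b|\}\le\eta$. Let $F$ be smooth and nondecreasing, with $F(t)=t$ for $t\le1-2\sigma$ and $F(t)=1$ for $t\ge1-\sigma$. Then $\tilde h=F(h)$ is smooth in $\Omega$.

Let $\Sigma=\{r_0<|x|<2r_0\}$. Let $\phi_0$ be $|x|$, $\log|x|$ or $-1/|x|$ for $n=1,2,3$, respectively, so that $\phi_0$ is harmonic away from the origin. Define $\phi=\phi_0-\ell^3\sin(\phi_0/\ell)$. Then

$$
\nabla\phi=\bigl(1-\ell^2\cos(\phi_0/\ell)\bigr)\nabla\phi_0,\qquad
\Delta\phi=\ell\sin(\phi_0/\ell)\,|\nabla\phi_0|^2. \tag{5.1}
$$

Choose a nonnegative $q_0\in C_c^\infty(\{h>1-3\sigma\})$ that is positive on $\{h\ge1-2\sigma\}$ and equals $|\nabla\phi_0|^2$ on $\Sigma$. Choose $\chi\in C_c^\infty(B\setminus\{0\})$ equal to one on $\Sigma$. Put

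$$
q=q_0\bigl(1-\ell^2\chi\cos(\phi_0/\ell)\bigr)^2,\qquad p=\tau q .
$$

Then $q$ is bounded in $C^2$ uniformly in $\varepsilon$, $q\ge q_0/2$, and $q=|\nabla\phi|^2$ on $\Sigma$. The operator of Lemma 5.1 is $\tau$ times

$$
\mathcal M(v)=\varepsilon^2(\Delta v-v)-q\,g'(v).
$$

**Part II: Outer barriers.** Define

$$
\underline u_0=a^+\tilde h-a^--\beta,\qquad\overline u_0=b^+-b^-\tilde h+\beta .
$$

These functions are ordered and take values in $I$. They satisfy $\underline u_0<0<\overline u_0$ on $\Gamma$, and they equal $a-\beta$ and $b+\beta$ on $B$.

On the support of $q$ we have $a-2\eta\le\underline u_0\le a-\beta$, so $g'(\underline u_0)\le-c\beta$ there. On $\{h<1-2\sigma\}$ we have $\Delta\underline u_0-\underline u_0=a^-+\beta>0$, and hence $\mathcal M(\underline u_0)>0$. On the compact set $\{h\ge1-2\sigma\}$ we have $\mathcal M(\underline u_0)\ge-C\varepsilon^2+c\beta>0$. In the same way, $\mathcal M(\overline u_0)<0$.

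In type III we take $\underline u=\underline u_0$ and $\overline u=\overline u_0$.

**Part III: Layers in type II.** Let $U$ be an increasing solution of $U'=\sqrt{2(g(U)-g_{\min})}$ joining $a$ to $b$. Then $U''=g'(U)$, and $U$ converges exponentially to its limits, together with its first two derivatives. Cutting off the two tails gives a nondecreasing $C^2$ function $U_L$ that equals $a$ on $(-\infty,-L]$, equals $U$ on $[-L/2,L/2]$, and equals $b$ on $[L,\infty)$. We fix $\Lambda$ so large that

$$
|U_L''-g'(U_L)|\le Ce^{-cL}\le\varepsilon^2 .
$$

Moreover, $U_L'\ge c$ wherever $U_L\in[a+\eta,b-\eta]$.

Consider the cells $\{2\pi j\ell\le\phi_0\le2\pi(j+1)\ell\}$, $j\in\mathbb Z$, contained in $\Sigma$. There are at least $c/\ell$ of them. On the $j$th cell, $s=(\phi-2\pi j\ell)/\varepsilon$ ranges over $[0,2\pi L]$. Define a bump and a dip by

$$
Z(s)=U_L\bigl(\tfrac{\pi L}2-|s-\pi L|\bigr),\qquad
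\tilde Z(s)=U_L\bigl(|s-\pi L|-\tfrac{\pi L}2\bigr).
$$

Let $\underline u=Z(s)-\beta$ on the even cells and $\underline u=\underline u_0$ elsewhere. Let $\overline u=\tilde Z(s)+\beta$ on the odd cells and $\overline u=\overline u_0$ elsewhere. Both profiles are constant near $s=0$, $\pi L$ and $2\pi L$, so these functions are $C^2$. They are ordered because bumps and dips occupy different cells.

Where $Z'\ne0$, the number $\sin(s/L)$ has the sign of $Z'$ and modulus at least $\cos1$. Also $\phi_0/\ell=s/L+2\pi j+O(\ell^2)$. Thus (5.1) gives $\varepsilon Z'\Delta\phi\ge c\varepsilon^2L|Z'|$. On an even cell we have $\varepsilon^2\Delta\underline u=qZ''+\varepsilon Z'\Delta\phi$, and therefore

$$
\mathcal M(\underline u)\ge-C\varepsilon^2+c\varepsilon^2L|Z'|+q\bigl(g'(Z)-g'(Z-\beta)\bigr).
$$

If $Z$ is within $\eta$ of $a$ or $b$, the right-hand side is at least $-C\varepsilon^2+c\beta$. Otherwise it is at least $-C\varepsilon^2+c\varepsilon^2L-C\beta$. Both quantities are positive because $\varepsilon^2\ll\beta\ll\varepsilon^2L$.

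On an odd cell $\varepsilon\tilde Z'\Delta\phi\le-c\varepsilon^2L|\tilde Z'|$, and the same calculation gives $\mathcal M(\overline u)<0$.

**Part IV: The target and local minimality.** Let $u$ minimize $\frac\lambda2\|v\|_{H^1}^2+\int_\Omega p\,g(v)$ over $v\in\mathcal K$. By Lemma 5.1, $u$ solves (2.2). The barriers do not vanish on $\Gamma$, so $\underline u<u<\overline u$ in $\Omega$. Small variations in $C_c^\infty(\Omega)$ are therefore admissible. By density, $\mathcal H\ge0$ on $H_0^1(\Omega)$.

Define

$$
y=S(g(u)),\qquad y_d=y-\mathcal Ap-d_y(x,y)p .
$$

Then $p$ is the adjoint state of $u$, so $u$ is stationary for $\hat J$. Since $q$ is bounded in $C^2$, we can fix $\tau$ so small that $\|y_d\|\le K$ and $1-p\,d_{yy}(x,y)\ge\frac12$. By (2.3), the Hessian is nonnegative.

Suppose that it vanishes at some $v\ne0$. Then $\mathcal H(v)=0$, so $v$ is a first eigenfunction and has no zeros in $\Omega$. Also $\delta y_v=0$, so $g'(u)v=0$. Since $g$ has finitely many critical points in $I$, the function $u$ is constant, and hence zero. The barriers then force $a=b=0$. In that case $p\,g''(u)\ge0$ and $\mathcal H(v)>0$, a contradiction.

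The Hessian is thus positive definite. It is a compact perturbation of a coercive form, so it is coercive, and $u$ is a strict local minimizer.

**Part V: The gap.** Put $X=\int_\Sigma(g(u)-g_{\min})$. In type III we have $|u-a|\le\beta$ on $\Sigma$, so $X\ge c$.

In type II we have $u\ge b-\beta$ in the middle of each even cell and $u\le a+\beta$ in the middle of each odd cell. Along every ray, $u$ therefore crosses $[a+\eta,b-\eta]$ at least $c/\ell$ times. By (4.3), each crossing has length at least $c\varepsilon$. Hence $X\ge c\varepsilon/\ell=c/L$.

Since $p\ge c$ on $\Sigma$, we have $\mathcal D(u)\ge cX$. In (2.4) take $f=g_{\min}$ on $\Sigma$ and $f=g(u)$ elsewhere. This gives $\operatorname{gap}(u)\ge csX-Cs^2X^2-C\lambda^{1/4}$. As $X\le C$, a small fixed $s$ yields $\operatorname{gap}(u)\ge cX-C\lambda^{1/4}$, which completes the proof. ∎

### 5.2 The three types of landscape

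Fix $0\le\gamma<n/2$. Let $\mathcal G(\lambda)$ be the supremum of $\operatorname{gap}(u)$ over all targets with $\|y_d\|\le K$ and all stationary points $u\in\mathcal U$ with $\operatorname{ind}(u)\le\lambda^{-\gamma}$. An empty supremum is zero.

**Theorem 5.3.** *Suppose that Assumptions A–C hold, that $K>\sup_{f\in\mathcal F}\|S(f)\|$, and that $d$ is affine in $y$. For sufficiently small $\lambda$, with constants that may also depend on $\gamma$,*

$$
\begin{aligned}
&\text{type I:}&&\mathcal G(\lambda)\le C\lambda^{(n-2\gamma)/18},\\
&\text{type II:}&&c/|\log\lambda|\le\mathcal G(\lambda)\le C/|\log\lambda|,\\
&\text{type III:}&&c\le\mathcal G(\lambda)\le C .
\end{aligned}
$$

*The same bounds hold if the supremum is restricted to strict local minimizers. For arbitrary $d$ satisfying Assumption A, they hold with $\mathcal D$ in place of the gap.*

*Proof.* The stationary points in question have $\kappa\le2\lambda^{n/2-\gamma}$, so Theorem 4.2 gives the upper bounds in types I and II. In type III, Lemma 2.1(a) and testing (2.2) with $u$ show that $\hat J(u)$ and $\mathcal D(u)$ are bounded. Theorem 5.2 gives the lower bounds. ∎

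**Remark 1.** The minimizers of Theorem 5.2 have $\kappa=\lambda^{n/2}$, which takes all small positive values. In type II, the modulus $1/\log(2+1/\kappa)$ in Theorem 4.2 therefore cannot be replaced by any function of smaller order as $\kappa\to0$.

## 6 Examples

We apply the results to the unconstrained examples of [1, Section 5]. The following lemma removes the restriction to $\mathcal U$.

**Lemma 6.1.** *Suppose that $g$ is bounded below, that $y_d<S(\inf_{\mathbb R}g)$ a.e., and that $tg'(t)\ge0$ for $t\notin I$. Then every stationary point belongs to $\mathcal U$, and $\inf_{\mathcal U}\hat J=\min_{H_0^1}\hat J$. The same holds if $g$ is bounded above, $y_d>S(\sup_{\mathbb R}g)$ a.e., and $tg'(t)\le0$ for $t\notin I$.*

*Proof.* By the maximum principle, every adjoint state is positive in the first case and negative in the second. Testing (2.2) with $(u-m_2)^+$ and $(m_1-u)^+$ shows that both functions vanish. A global minimizer exists by [1, Theorem 2.4]. It is stationary, so it belongs to $\mathcal U$. ∎

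### 6.1 The one-dimensional problem

Here $\Omega=(0,1)$, $\mathcal Ay=-y''+y$, $d=y^3$, $g(t)=0.001t^2+\cos2\pi t$ and $y_d=-2\sin\pi x$. Comparison gives $S(\inf g)\ge-x(1-x)/2>y_d$. Thus Lemma 6.1 applies with $I=[-3200,3200]$.

At a degenerate critical point, $g''=0$ would give $0<\cos2\pi t<10^{-4}$. Then $g'=0$ would give $3141.59<|t|<3141.60$, where $\cos2\pi t<0$. Hence Assumption C holds.

The wells have different depths, so $g$ is of type III. By Theorem 4.3, as $\lambda\to0$ the costs of stationary points of index $o(\lambda^{-1/2})$ accumulate only at the finitely many values $\Phi(g(t))$ with $t$ a well.

### 6.2 The two-dimensional problems

Here $\Omega=(0,1)^2$, $\mathcal A=-\Delta+1$, $d=0$ and $y_d=2$. In both cases below, $0<\sup g<2$, so $S(\sup g)<y_d$.

**Case 1 (symmetric).** We have $g(t)=e^{-t^2}\bigl(\frac2e\cosh2t-1\bigr)$ and

$$
g'(t)=2te^{-t^2}\Bigl[1+\frac2e\sum_{j\ge0}\frac{(1-2j)(2t)^{2j}}{(2j+1)!}\Bigr].
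$$

The bracket is positive at $0$, has negative derivative for $t>0$, and is negative at $2$. Thus the critical points are a well at $0$ and two peaks of equal height. Since $g(0)<0<g(\pm2)$, the function $g$ is of type II on $I=[-2,2]$. By Lemma 6.1 and Theorem 4.2, *every* stationary point satisfies

$$
c\kappa^4-C\lambda^{1/4}\le\hat J(u)-\min_{H_0^1}\hat J\le\frac{C}{\log(2+1/\kappa)},\qquad\kappa=\lambda\bigl(1+\operatorname{ind}(u)\bigr).
$$

Every downward search that reaches index zero therefore returns a control whose cost is within $O(1/|\log\lambda|)$ of the global minimum.

**Case 2 (asymmetric).** We have $g(t)=e^{-t^2}\bigl(\frac2e\cosh2t-1-0.8t^3\bigr)$. Choose $m$ so large that $g(m)>0$ and $tg'(t)<0$ for $|t|\ge m$, and take $I=[-m,m]$. Let $g_1=\max_{[0,m]}g$. Since $g(0)<0$ and $g(-t)>g(t)$ for $t>0$, we have $g(0)<g_1<g_{\max}$.

Let $u_\lambda$ minimize $\hat J$ among controls with values in $[0,m]$. Its adjoint state is negative, and $g'(0)=0$. Lemma 5.1 with the barriers $0$ and $m$ shows that $u_\lambda$ is stationary.

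The functional $\Phi$ is strictly decreasing on $\mathcal F$. Lemma 2.2, applied to $[0,m]$, therefore gives $\hat J(u_\lambda)\to\Phi(g_1)<\hat J(0)$. For small $\lambda$ it follows that $u_\lambda\not\equiv0$, so $0<u_\lambda<m$ in $\Omega$ and $\operatorname{ind}(u_\lambda)=0$. Nevertheless,

$$
\hat J(u_\lambda)-\min_{H_0^1}\hat J\ \longrightarrow\ \Phi(g_1)-\Phi(g_{\max})>0 .
$$

Thus the upper bound of Case 1 fails here for a fixed target. This agrees with the two local optimal controls of unequal cost observed in [1].

## 7 Concluding remarks

The Morse index of a stationary control should be measured on the scale $\lambda^{-n/2}$. Under Assumptions A–D, and if $g$ has no critical value strictly between its extreme values on $I$, a small normalized index and a small optimality gap are asymptotically equivalent for stationary points in $\mathcal U$. This is compatible with local reversals of the cost along a transition pathway. If $g$ has such a critical value, then for suitable targets even nondegenerate local minimizers stay a fixed distance from the optimal cost.

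Several questions remain open. The targets that attain the logarithmic rate depend on $\lambda$, and the rate for a fixed generic target may be better. We do not claim that the power exponents are optimal. Our constants depend on the interval $I$, and the proofs use that the control is scalar. Finally, the results concern the continuous problem, and a finite element version would require a discrete counterpart of Theorem 3.1.
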